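# A Short Proof of the Nonconvergence of Fictitious Play in Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of Foster and Young's theorem that the merry-go-round game lacks the fictitious play property for every odd number $m \geq 7$ of positions. From one explicit initial history, and however ties are broken, no limit point of fictitious play is a Nash equilibrium. The conclusion survives changes in the payoffs that are sufficiently small, depending on $m$.

---

Fictitious play approaches equilibrium in zero-sum games (Robinson, 1951) and in games with identical interests (Monderer and Shapley, 1996), while in other games it may cycle (Shapley, 1964). Foster and Young (1996) discovered that it may cycle even when both players want to match each other.[1] They gave two examples. The first, the doctrines game, rests on an exact symmetry. The second, the merry-go-round game, is the subject of their main theorem.

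Their proof of that theorem describes a chase around a circle, whose stage lengths obey a linear recursion of order $2m-1$. They combine shifted copies of the recursion to show that the lengths grow, with a separate calculation for $m=7$, and combine them again to show that the players never coordinate. The argument uses a particular tie-breaking rule, and the starting sequence is worked out for $m=7$.

We keep their chase, but follow a single strategy from the moment it is abandoned until it is taken up again, recording how far it trails the strategy in use. If the stages do not grow too fast, this lag stays positive, which both prevents coordination and forces the stages to grow. Growth, in turn, keeps the next stage from being too long. The proof thus reduces to maintaining the bounds

$$t_{i-1}+t_{i-3}\;\leq\; t_i\;\leq\; t_{i-1}+2t_{i-2}$$

on the stage lengths. Since only inequalities are needed, we can start with the lengths $2,4,8,\ldots$ and treat all odd $m\geq 7$ and all tie-breaking rules at once.

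The chase and the comparison of neighboring positions over one lap (equation (4) below) are due to Foster and Young. Estimating run lengths by inequalities goes back to Shapley (1964). The comparison of hypothetical with realized payoffs, which underlies both the lags and the last step of section 2, appears in Fudenberg and Levine (1995), Monderer, Samet and Sela (1997), and Monderer and Sela (1997).[2] No result from these papers is assumed.

We use Foster and Young's definitions. In a *coordination game*, two players have equally many strategies, finite in number, which can be listed so that every diagonal pair is a strict Nash equilibrium. After $T$ periods, the *score* of a strategy is the total it would have earned against the opponent's $T$ choices. This is $T$ times its expected payoff against the opponent's empirical distribution. A *fictitious play sequence* consists of an arbitrary nonempty finite history, after which each player always chooses a strategy of highest score. A game has the *fictitious play property* if, along every such sequence, all limit points of the pair of empirical distributions are Nash equilibria.

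[1] Theorem numbers and comparisons refer to the revised working paper. The journal version is Foster and Young (1998).

[2] For other analyses of fictitious play cycles, see Gaunersdorfer and Hofbauer (1995), Krishna and Sjöström (1998), and Biggar and Papadimitriou (2026).

## 2. The doctrines game.

We include the first example for completeness. Section 3 does not depend on it.

There are three doctrines $A,B,C$, each succeeded by the next in the cycle $A\to B\to C\to A$. Each doctrine $X$ supplies two strategies, its variants $X'$ and $X''$, and there are two further strategies $D'$ and $D''$. Against a variant of $X$, a player earns 24 with the same variant, 6 with the other variant, 18 with either variant of the successor of $X$, and 0 with anything else. Table 1 gives the remaining payoffs.

| own strategy | $A'$ | $A''$ | $B'$ | $B''$ | $C'$ | $C''$ | $D'$ | $D''$ |
|---|---|---|---|---|---|---|---|---|
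| Row, against $D'$ | 5 | 4 | 3 | 2 | 1 | 0 | 25 | −25 |
| Row, against $D''$ | 0 | 0 | 0 | 0 | 0 | 0 | −25 | 24 |
| Column, against $D'$ | 4 | 5 | 2 | 3 | 0 | 1 | 24 | −25 |
| Column, against $D''$ | 0 | 0 | 0 | 0 | 0 | 0 | −25 | 25 |

Table 1. Payoffs against $D'$ and $D''$.

**Theorem 1** (Foster and Young). *In the doctrines game, no limit point of fictitious play from the history $(D',D''),(D'',D')$ is a Nash equilibrium. Hence the fictitious play property fails.*

*Proof.* We claim that after each even period there are positive integers $w_A,w_B,w_C$, distinct modulo 6, such that Row's scores for $X',X''$ are $w_X,\,w_X-1$ and Column's are $w_X-1,\,w_X$, while the $D$-strategies have scores at most zero. After period 2 this holds with the values $5,3,1$.

Suppose it holds now, and let $w_X$ be the largest value. The next pair played is $(X',X'')$. Row's $X''$ and Column's $X'$ then have score $w_X+23$, and no other score exceeds $w_X+18$, so $(X'',X')$ follows. These two periods add 30 to $w_X$, add 36 to the value of the successor of $X$, and change nothing else. This proves the claim, and shows that the highest score rises by at least 30 every two periods.

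At a limit point, therefore, a best reply earns at least 15. Both players give the doctrines the same probabilities $\alpha,\beta,\gamma$, which sum to one and are split equally between variants. Each player earns

$$15(\alpha^2+\beta^2+\gamma^2)+18(\alpha\beta+\beta\gamma+\gamma\alpha)=15-12(\alpha\beta+\beta\gamma+\gamma\alpha).$$

Equilibrium thus requires one doctrine to have probability one. But then its successor earns $18>15$. ∎

## 3. The merry-go-round game.

Each player chooses one of $m=2k+1$ positions on a circle, numbered clockwise modulo $m$. A player's payoff depends on the number $d$ of clockwise steps from his position to his opponent's, as in Table 2.

| $d$ | $0$ | $1,\ldots,k-1$ | $k$ | $k+1$ | $k+2,\ldots,2k$ |
|---|---|---|---|---|---|
| payoff | 6 | 4 | 5 | 4 | 0 |

Table 2. Payoffs in the merry-go-round game.

**Theorem 2** (Foster and Young). *For every odd $m\geq 7$, the fictitious play property fails in the merry-go-round game with $m$ positions. In fact there is an initial history from which, however ties are broken, no limit point of fictitious play is a Nash equilibrium.*

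*Proof.* Let $z_n$ be the position $n(k+1)$, regarded as a strategy of Row when $n$ is even and of Column when $n$ is odd. Then $z_{n+2}$ is one step clockwise from $z_n$. Hence $z_{n+2m}=z_n$, and any $2m$ consecutive terms list each strategy of each player exactly once.

A *chase* is a history made up of stages $j=1,2,\ldots$, where in stage $j$ the strategies $z_{j-1}$ and $z_j$ are played for $t_j\geq 1$ periods. The stage ends when the player at $z_{j-1}$ steps to $z_{j+1}$. Let

$$G_j=\text{score of } z_{j+1}\;-\;\text{score of } z_{j-1},$$

evaluated after the $t_j$ periods of stage $j$. Put $t_j=G_j=0$ for $j\leq 0$.

The *lag* of a strategy is the score of the strategy its owner is using, minus its own score. Lags change in two ways. The move that ends stage $j$ adds $G_j$ to all of the mover's lags. A period of play adds to each lag the owner's actual payoff, less the payoff that the strategy would have earned.

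During stage $j$, say that $z_{j-s}$ has *age* $s$, for $0\leq s\leq 4k+1$. The strategies in use have ages 0 and 1, and $z_{j+1}$ has age $4k+1$. From a strategy of age $2l+1$ or $2l+2$, the opponent is $k+1+l$ steps clockwise, modulo $m$. The owner actually earns 5 if the age is even and 4 if it is odd. This gives Table 3.

| age | $0$ | $1$ | $2$ | $3,\ldots,2k$ | $2k+1$ | $2k+2$ | $2k+3,\ldots,4k$ | $4k+1$ |
|---|---|---|---|---|---|---|---|---|
| payoff | 5 | 4 | 4 | 0 | 6 | 6 | 4 | 5 |
| change in lag | 0 | 0 | 1 | 4, 5, …, 4, 5 | −2 | −1 | 0, 1, …, 0, 1 | −1 |

Table 3. The effect of one period on a strategy of given age.

Call a finite chase $t_1,\ldots,t_j$ *admissible* if $j\geq 2m$ and

$$G_i\geq 0 \quad\text{for } i<j, \qquad (1)$$

$$t_i\geq t_{i-1}+t_{i-3} \quad\text{for } i<j, \qquad (2)$$

$$t_i\leq t_{i-1}+2t_{i-2} \quad\text{for } 3\leq i\leq j. \qquad (3)$$

The last stage may still be in progress, in which case $t_j$ counts its periods so far. We shall show that a period of fictitious play turns an admissible chase into another one.

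**Lemma 1.** At the end of an admissible chase, all strategies of ages $2,\ldots,4k$ have positive lag, and $G_j<t_j-t_{j-1}-t_{j-3}$.

*Proof.* Take a strategy $z_{j-s}$ with $2\leq s\leq 4k+1$, and follow it through Table 3 from stage $j-s\geq 1$, when its lag was zero. By (1), moves never reduce the lag. So it is positive after every period at ages $2,\ldots,2k$.

Suppose $s>2k$, and let $i=j-s+2k+2$. At ages $2k+1$ and $2k+2$ the strategy matches the opponent, and its lag loses a total of $2t_{i-1}+t_i$. (If stage $i$ has not begun, put $t_i=0$, which also satisfies (3).) Applying (3) at $i$, $i-1$ and $i-3$, we find that this loss is at most

$$3t_{i-1}+2t_{i-2}\;\leq\; 5t_{i-2}+6t_{i-3}\;\leq\; 5t_{i-2}+4t_{i-3}+2t_{i-4}+4t_{i-5}.$$

Since $k\geq 3$, the four preceding ages lie among $3,\ldots,2k$. During them the lag gained

$$5t_{i-2}+4t_{i-3}+5t_{i-4}+4t_{i-5}.$$

A surplus of at least $3t_{i-4}>0$ remains, and there is no further loss through age $4k$. This proves the first assertion.

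For $s=4k+1$, the lag goes on to gain $t_{j-3}$ at age $4k-2\geq 2k+4$ and $t_{j-1}$ at age $4k$, and then loses $t_j$. Its final value is $-G_j$, so $-G_j>t_{j-3}+t_{j-1}-t_j$. ∎

**Lemma 2.** Any finite chase $t_1,\ldots,t_j$ that satisfies (2) also satisfies

$$G_j-G_{j-2m}\;\geq\; t_j-t_{j-1}-2t_{j-2}+t_{j-2m+1}.$$

*Proof.* In stage $j-r$, where $0\leq r<2m$, the strategy $z_{j+1}$ has age $4k+1-r$, and the age of $z_{j-1}$ is greater by two, modulo $2m$. Subtracting their payoffs in Table 3, and writing $n=j-m$, we get

$$\begin{aligned}G_j-G_{j-2m}={}&t_j-t_{j-1}-t_{j-2}+2(t_{n+2}+t_{n+1})-6(t_n+t_{n-1})\\&+4(t_{j-2m+3}+t_{j-2m+2})+t_{j-2m+1}.\end{aligned}\qquad (4)$$

Let $a=t_n$ and $b=t_{n-1}$. By (2), the lengths before stage $j$ are nondecreasing, and $t_{n+1},\ldots,t_{n+5}$ are at least

$$a,\quad a+b,\quad 2a+b,\quad 3a+b,\quad 4a+2b$$

respectively. As $m\geq 7$, we have $t_{j-2}\geq t_{n+5}$. Therefore

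$$t_{j-2}+2(t_{n+2}+t_{n+1})\;\geq\; 8a+4b\;\geq\; 6(t_n+t_{n-1}).$$

Substitute this into (4) and drop the term with coefficient 4. ∎

For the initial history, take the chase

$$t_i=2^i,\qquad 1\leq i\leq 2m.$$

It satisfies (2) and (3). It also has $t_i\geq t_{i-1}+2t_{i-2}$ throughout, so Lemma 2, applied to each initial segment, gives (1). Thus it is admissible.

Now add one period of fictitious play to any admissible chase. By Lemma 1, the player at $z_j$ stays where he is, and the other player either stays at $z_{j-1}$ or steps to $z_{j+1}$.

- If she stays, then $G_j\leq 0$ before this period. Since $G_{j-2m}\geq 0$ and $t_{j-2m+1}\geq 1$, Lemma 2 gives $t_j+1\leq t_{j-1}+2t_{j-2}$. So the lengthened stage satisfies (3).
- If she steps, then $G_j\geq 0$, and Lemma 1 gives $t_j>t_{j-1}+t_{j-3}$. So (1) and (2) hold for $i=j$, and the new stage, of length one, satisfies (3).

The history therefore remains an admissible chase forever.

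Finally, consider any admissible chase, and let $T=t_1+\cdots+t_j$. By (2), the lengths before stage $j$ are nondecreasing and at least double every three stages. Their sum is thus at most $3t_{j-1}(1+\tfrac12+\tfrac14+\cdots)=6t_{j-1}$. By (3),

$$T\;\leq\; 9t_{j-1}\;\leq\; 27t_{j-2}. \qquad (5)$$

The strategy $z_{j-3}$ was played throughout stage $j-2$, and by (1) and Table 3 its lag is at least $t_{j-1}$. So at every time after the initial history, some strategy has empirical frequency at least $1/27$ and expected payoff at least $1/9$ below that of a best reply. There are finitely many strategies, so the same is true at every limit point. No such point is a Nash equilibrium, and Theorem 2 is proved. ∎

## 4. Modifications of the payoffs

Foster and Young introduced the merry-go-round in search of a robust example. Each of our lemmas has a term to spare, and this yields an explicit neighborhood of games in which the chase persists.

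**Theorem 3.** *Let $m\geq 7$ be odd, and change each payoff of the merry-go-round game by at most $\varepsilon$, where $2\varepsilon<9^{-m}$. The result is a coordination game. From the initial history above, however ties are broken, no limit point of fictitious play is one of its Nash equilibria.*

*Proof.* The diagonal equilibria remain strict because $6-\varepsilon>5+\varepsilon$. Define scores, lags and the $G_i$ using the new payoffs. A move still adds $G_i$ to the mover's lags, and each per-period payoff difference changes by at most $2\varepsilon$.

For the initial history, (4) gives

$$G_i\geq 2^i\left(1-\tfrac12-\tfrac14-9\cdot 2^{-m}\right)-2\varepsilon\cdot 2^{i+1}>0,$$

so this history is still admissible.

In any admissible chase $t_i\leq 3t_{i-1}$ for $2\leq i\leq j$, so (5) implies $T\leq 9^m t_{j-2m+1}$. The total error in each estimate in the lemmas is therefore at most $2\varepsilon T<t_{j-2m+1}$.

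In Lemma 1, the changes in lag at ages $2,\ldots,2k$ remain positive, and the surplus $3t_{i-4}\geq t_{j-2m+1}$ absorbs the error at later ages. So that lemma holds as stated. In Lemma 2, the last term absorbs the error, leaving

$$G_j-G_{j-2m}>t_j-t_{j-1}-2t_{j-2}$$

for admissible chases. As the lengths are integers, this is all that the induction requires.

The history again remains admissible forever, and $z_{j-3}$ has frequency at least $1/27$ and lag at least $(1-2\varepsilon)T/9$. Hence no limit point is an equilibrium. ∎
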